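\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathpazo,booktabs,algorithm,algorithmic,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sk}{\mathsf{S}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\mar}{\operatorname{mar}}
\newcommand{\err}{\operatorname{err}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{\Large\bf Optimal Quantum Algorithms for Convex Regression Tasks}
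\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known quantum algorithms that solve a regression problem to relative error with about $\sqrt{mn}$ queries, for $m$ samples in dimension $n$, first construct a sparsifier. This excludes logistic regression and support vector machines, which have no small sparsifiers, and $\ell_p$ regression with $p>2$, whose sparsifiers need about $n^{p/2}$ rows. We show that convexity alone is enough. Every generalized linear model with nonnegative convex losses and a nonnegative convex regularizer can be minimized to relative error $\epsilon$ with $\tO(\sqrt{mn/\epsilon})$ quantum queries, in time $\tO(r\sqrt{mn/\epsilon}+\poly(n)/\epsilon)$ for rows of sparsity $r$.\footnote{The notation $\tO$ hides factors polylogarithmic in $m$, $n$, $1/\epsilon$ and the scale ratio $s_{\max}/s_{\min}$ of Definition~\ref{def:problem}.} For linear, ridge and Lasso regression, and for $\ell_p$ regression with any fixed $p>1$, the number of queries drops to $\tO(\sqrt{mn}/\epsilon^{1/4})$. Both bounds are optimal in $m$, $n$ and $\epsilon$ simultaneously, up to logarithmic factors, and both improve on the $\tO(\sqrt{mn}/\epsilon)$ bound of \citet{liu2025}. The proof reduces convex regression to polylogarithmically many linearly constrained programs and vector sums, through a form of iterative refinement that needs neither smoothness nor a growth condition.
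\end{abstract}

\section{Introduction}

Many statistical models are fitted by minimizing a sum of convex losses of a linear predictor. Least squares, Huber and quantile regression, logistic regression and support vector machines all have this form. When the number of samples $m$ is much larger than the dimension $n$, reading the data is the main cost. A classical algorithm cannot avoid this cost, since a single row may determine the answer.

Quantum algorithms can avoid it. Early methods have running times polynomial in a condition number \citep{wiebe2012} or an inverse margin \citep{li2019}, and the finite-sum algorithms of \citet{zhang2024} make at least $m$ queries. Building on the quantum spectral approximation of \citet{apers2023}, \citet{song2023} solved linear and ridge regression with $\tO(\sqrt{mn}/\epsilon)$ row queries and no such parameters. \citet{liu2025} obtained the same bound for Lasso, Huber, and $\ell_p$ and $\gamma_p$ regression with $p\le2$, by giving a quantum version of the sparsification method of \citet{jambulapati2024}. Their motivating question was how far beyond linear regression the quantum advantage extends.

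Sparsification cannot give the full answer. Let $a_1,\dots,a_m$ be equally spaced on the unit circle, and consider the hinge losses $\max\{0,\ip{a_i}{x}-\cos(\pi/m)\}$. At $x=a_i$ only the $i$-th term is nonzero, so a sparsifier must keep every row. There are also strong lower bounds for the logistic loss \citep{munteanu2018} and for $\ell_p$ with $p>2$ \citep{li2021}. Even when a sparsifier exists, it approximates the objective everywhere, which is more than minimization requires. This leads to the following question.
\begin{center}
\textit{Does every convex regression task admit a quadratic quantum speedup,\\ and what is its exact cost?}
\end{center}

We study this question for regularized generalized linear models (GLMs),
\begin{equation}\label{eq:glm}
F(x):=R(x)+\sum_{i=1}^m f_i(\ip{a_i}{x}-b_i),
\end{equation}
where the losses $f_i:\RR\to\RR_+$ and the known regularizer $R:\RR^n\to\RR_+$ are convex. The infimum need not be attained, as logistic regression on separable data shows. We therefore minimize over a box, which after rescaling is $\cX=[-1,1]^n$.

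\begin{definition}[Convex GLM Minimization]\label{def:problem}
Let $\epsilon\in(0,1)$ and $0<s_{\min}\le s_{\max}$, and suppose that $F\le s_{\max}$ on $2\cX$. An \emph{$\epsilon$-approximate solution} is a point $x\in\cX$ with
\[
F(x)\le(1+\epsilon)F^*+s_{\min},\qquad\text{where }F^*:=\min_{\cX}F.
\]
\end{definition}

The ratio $s_{\max}/s_{\min}$ plays the role of the scale ratio in GLM sparsification, and it enters our bounds only polylogarithmically. For losses of polynomial growth, the same is then true of the radius of the original box and the magnitude of the data.

\subsection{Our results}

Our main theorem assumes nothing about the losses beyond convexity and nonnegativity. They are accessed only through their values.

\begin{theorem}[Informal, see Theorem~\ref{thm:main} and Proposition~\ref{prop:gamma}]
For every convex GLM with row sparsity $r$, a quantum algorithm finds an $\epsilon$-approximate solution with $\tO(\sqrt{mn/\epsilon})$ queries, in time $\tO(r\sqrt{mn/\epsilon}+\poly(n)/\epsilon)$. If all $f_i^{1/p}$ are convex for a fixed $p>1$, then $\sqrt{mn/\epsilon}$ can be replaced by $\sqrt{mn}/\epsilon^{1/4}$.
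\end{theorem}

These rates cannot be improved, even for a single fixed loss.

\begin{theorem}[Informal, see Theorem~\ref{thm:lower}]
Every nonconstant Lipschitz convex loss requires $\Omega(\min\{m,\sqrt{mn/\epsilon}\})$ row queries. For every fixed $p>1$, the loss $|t|^p$ requires $\Omega(\min\{m,\sqrt{mn}/\epsilon^{1/4}\})$ row queries.
\end{theorem}

\begin{table}[htb]
\caption{Row queries for regression with relative error $\epsilon$, up to logarithmic factors. Classically, each task needs $\Omega(m)$ queries. Algorithms that depend polynomially on a condition number or margin are omitted.}\label{tab}
\centering
\begin{tabular}{lcc}
\toprule
\textbf{Regression type}&\textbf{Quantum (previous)}&\textbf{Quantum (this work)}\\
\midrule
Linear, ridge&$\sqrt{mn}/\epsilon$ \citep{song2023}&$\sqrt{mn}/\epsilon^{1/4}$\\
Lasso; $\ell_p$ and $\gamma_p$, $1<p\le2$&$\sqrt{mn}/\epsilon$ \citep{liu2025}&$\sqrt{mn}/\epsilon^{1/4}$\\
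$\ell_p$, $p>2$&---&$\sqrt{mn}/\epsilon^{1/4}$\\
$\ell_1$, Huber&$\sqrt{mn}/\epsilon$ \citep{liu2025}&$\sqrt{mn/\epsilon}$\\
Logistic, hinge&---&$\sqrt{mn/\epsilon}$\\
Any convex GLM&---&$\sqrt{mn/\epsilon}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} gives the comparison with earlier work. The previous bound is sublinear for $\epsilon\gg\sqrt{n/m}$. Ours are sublinear for $\epsilon\gg n/m$ and $\epsilon\gg(n/m)^2$, respectively.

The proof has two further consequences. First, $\tO(\sqrt{mn}/\epsilon^{5/2})$ data queries suffice for an arbitrary sum of nonnegative convex functions, with no linear predictor (Theorem~\ref{thm:erm}). Second, one of our subroutines solves linear programs with $M$ constraints and $d$ variables to high precision with $\tO(\sqrt{Md})$ row queries (Theorem~\ref{thm:lp}). This is the bound conjectured by \citet{apers2023}. The best earlier bound that we know of is $\tO(\sqrt M d)$; see also \citet{objois2025}.

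We have not optimized the additive $\poly(n)$ term in the running time. Our method does not cover the nonconvex losses with $p<1$ treated by \citet{liu2025}.

\subsection{Techniques}

\paragraph{Affine minorants.}
We maintain an affine lower bound $\ell_i$ on each loss, and measure progress by the total difference $\Delta$ between the losses and their lower bounds at an unknown minimizer $x^*$. The objective splits into an affine part and nonnegative residuals, which we approximate by sums of hinges. To halve $\Delta$, we must predict which hinges are active at $x^*$. This requires only constant relative accuracy on the residuals, so $\epsilon$ affects only the cost of summing the affine parts. The scheme is related to variance reduction \citep{johnson2013} and to iterative refinement \citep{adil2019,jambulapati2024}. The latter needs Bregman divergences of superlinear growth, which the hinge and logistic losses lack.

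\paragraph{Sampling with a safety term.}
A sample may miss a hinge that becomes very large. We therefore add a convex safety term, which bounds from above the part of every hinge that exceeds its sampling budget. It is a sum of $\tO(n)$ randomly weighted maxima, in the spirit of precision sampling \citep{andoni2011}, and can be expressed by linear constraints. We then ask what multiplier a hinge would receive if it were added to the sample. An identity for Poisson variables shows that these multipliers predict the active hinges well on average. When we cannot certify the multiplier of a hinge, we double its sampling rate, as in the algorithm of \citet{clarkson1995}. Polylogarithmically many rounds suffice.

\paragraph{Randomly dilated ellipsoids.}
To handle the linear constraints, we follow a path of large inscribed ellipsoids \citep{tarasov1988} in $\tO(\sqrt d)$ short steps, and use quantum search to fetch constraints before they become tight. Each constraint is imposed on its own random dilation of the ellipsoid. The dilations have exponentially distributed logarithms, which permits a shifting argument like those of \citet{kalai2005} and \citet{miller2013}. We search on a dyadic schedule, in the spirit of the lazy updates of \citet{cohen2019}. A search made once every $2^\ell$ steps finds only $\tO(4^\ell)$ new constraints in expectation, so every level $\ell$ costs $\tO(\sqrt{Md})$ in total.

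\paragraph{Quantum vector summation.}
We sum the affine parts by finding the heavy rows exactly and applying quantum mean estimation \citep{cornelissen2022} to the rest. The split into heavy and light terms follows \citet{hamoudi2022} and \citet{apeldoorn2024}, and preconditioned mean estimation was used by \citet{apers2023}. We use coordinates given by a constant-accuracy $\ell_1$ sparsifier, in which coordinatewise error is the error that we need to control.

\section{Preliminaries}

\paragraph{Notations.}
We write $[m]=\{1,\dots,m\}$, $t_+=\max\{t,0\}$ and $\|v\|_H^2=v^\top Hv$. Let $F_i(x)=f_i(\ip{a_i}{x}-b_i)$, fix a minimizer $x^*\in\cX$, and put $\gap(x)=F(x)-F^*$. We normalize $s_{\max}=1$, so that by convexity $R$ and all $F_i$ are $1$-Lipschitz on $\cX$.

Let $\Lambda$ be the larger of $\lceil\log(mn/(\epsilon s_{\min}))\rceil$ and a large constant. Thus $\tO$ hides $\poly(\Lambda)$. A quantity is \emph{moderate} if its magnitude is $2^{O(\Lambda)}$. In auxiliary statements, all sizes, coefficients, Lipschitz constants, inverse accuracies and inverse radii are assumed to be moderate. \emph{With high probability} means with probability $1-2^{-\Omega(\Lambda^2)}$. Failure events of this size survive moderate union bounds, and they contribute negligibly to the mean of a variable with moderate second moment. A function is \emph{known} if it can be evaluated in polynomial time without queries.

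\paragraph{Quantum computational model.}
We use quantum queries to the input and quantum-read/classical-write RAM, as in \citet{liu2025}, and allow $\poly(n,\Lambda)$ working qubits. Arithmetic has unit cost. A \emph{row query} returns $(a_i,b_i)$ and takes $O(r)$ time, and a \emph{loss query} returns $f_i(t)$ for given $i,t$. Our upper bounds count both. We attach independent random variables to all rows without storing them, since access to a random string can be simulated with polylogarithmic overhead \citep{apers2022}.

\paragraph{Quantum subroutines.}
We use amplitude amplification and estimation \citep{brassard2002}. In particular, all $k$ marked items among $M$ can be found with high probability using $\tO(\sqrt{M(k+1)})$ tests, without knowing $k$. For a known matrix $B$, a Gaussian sketch gives $\|Ba_i\|$ within a factor $1\pm1/\poly(\Lambda)$ in $\tO(r)$ time per row, with high probability for all rows. We also need two results.

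\begin{fact}[{$\ell_1$ Sparsification; \citealp{liu2025}, see also \citealp{cohen2015}}]\label{fact:l1}
Given row queries to $U\in\RR^{m\times n}$ of row sparsity $r$, one can compute a matrix $U'$ with $\tO(n)$ rows and $\frac12\|Ux\|_1\le\|U'x\|_1\le2\|Ux\|_1$ for all $x$. This takes $\tO(\sqrt{mn})$ row queries and $\tO(r\sqrt{mn}+\poly(n))$ time. The failure probability is $O(1/n)$, and becomes $O(\Lambda^{-6})$ after padding with zero columns.
\end{fact}

\begin{fact}[{Mean Estimation; \citealp[Theorem~3.3]{cornelissen2022}}]\label{fact:mean}
Let $Y\in\RR^N$ be a random vector with $\|Y\|_2\le1$. With high probability, $\EE Y$ can be estimated to $\ell_\infty$ error $\delta$ using $\tO(1/\delta)$ coherent preparations and evaluations of $Y$ and their inverses, and $\tO(\poly(N)/\delta)$ further gates.
\end{fact}

\section{Quantum Algorithm for Refining Affine Minorants}

This section develops the step that halves the error of the minorants. We first give a solver for linear constraints, then construct the safety term, and finally combine the two.

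\subsection{Optimization under many linear constraints}

\begin{theorem}[Quantum Constrained Minimization]\label{thm:lp}
Let $Q\subset\RR^d$ be a known box, and let $\Phi$ be a known Lipschitz convex function on $Q$. Suppose that $P=\{x\in Q:\ip{a_j}{x}\le b_j\text{ for }j\in[M]\}$ contains a known ball, and that the $a_j$ are $r$-sparse. There is a quantum algorithm that, with high probability, finds $x\in P$ with $\Phi(x)\le\min_P\Phi+\zeta$. It makes $\tO(\sqrt{Md})$ queries to the constraints and runs in $\tO(r\sqrt{Md}+\poly(d))$ time.

The query bound also holds if there are $M$ finite groups of constraints and a query returns a whole group.
\end{theorem}

The dependence on $1/\zeta$ is polylogarithmic. The proof is in Appendix~\ref{app:lp}.

\subsection{Safety sketches}

\begin{definition}[Safety Sketch]
Let $k_0=n\Lambda^2$ and take $2k_0$ buckets. Independently for each $h\in[M]$, place $h$ in $\Lambda^2$ independent uniformly random buckets, and let $W_h=\min\{1/U_h,M\}$ with $U_h$ uniform on $(0,1)$. For $X\in\RR_+^M$ define
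\[
\sk(X):=2\ln(eM)\sum_{\text{buckets }b}\ \max_{h\in b}W_hX_h,
\]
where an empty bucket contributes zero. Put $\kappa:=2\Lambda^2\ln^2(eM)$.
\end{definition}

\begin{lemma}\label{lem:sketch}
Let $g=(g_1,\dots,g_M)$ be fixed affine functions on $\RR^n$ with $r$-sparse gradients.
\begin{enumerate}
\item Always $\sk(X)\le\kappa\sum_hX_hW_h/\EE W_h$.
\item Fix a family of $2^{O(n\Lambda)}$ subsets of $[M]$. With high probability, $\sk(X)\ge\|X\|_1$ for every $X$ whose level sets $\{h:X_h\ge u\}$, $u>0$, belong to the family. In particular, this holds simultaneously for all $X=g(x)_+$.
\item For known convex $\Phi$, the function $\Phi(x)+\sk(g(x)_+)$ can be minimized over $\cX$ to accuracy $\zeta$, with high probability, using $\tO(\sqrt{Mn})$ queries to $g$ and $\tO(r\sqrt{Mn}+\poly(n))$ time.
\end{enumerate}
\end{lemma}

The sketch involves every row, so lower bounds for sparsifiers do not apply to it. The proof is in Appendix~\ref{app:refine}.

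\subsection{Quantum algorithm for refinement}

Let $D(x)=\sum_hg_h(x)_+$. Every $\phi\in[0,1]^M$ gives an affine minorant $\sum_h\phi_hg_h$ of $D$. Its error at $x^*$ is
\[
\err(\phi):=\sum_h\big(g_h(x^*)_+-\phi_hg_h(x^*)\big),
\]
a sum of nonnegative terms. Algorithm~\ref{alg:refine} reduces this error without knowing $x^*$. It uses the constant $\gamma:=10^{-4}$ and the smoothed hinge
\[
\psi(z):=\max_{0<y<1}\{yz+\ln y+\ln(1-y)\}.
\]
Vectors indexed by $h$ are not written down. An entry is recomputed on demand from $g_h$ and the stored vectors $\hat x,v_i$ of earlier rounds.

\begin{algorithm}[htb]
\caption{$\mathsf{QRefine}(c,g,\Delta)$, a single run}\label{alg:refine}
\begin{algorithmic}[1]
\REQUIRE A known convex function $c$; query access to affine $g_1,\dots,g_M$; a scale $\Delta>0$.
\ENSURE Query access to a vector in $[0,1]^M$.
\STATE $T\gets\lceil\kappa\log_2(4M)/\gamma\rceil$, $C\gets8\kappa T/\gamma^3$, $k\gets\Theta(k_0\Lambda^2C^2T)$, $\mu\gets\gamma\Delta/k$, and $\pi_h\gets k/M$ for all $h$
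\FOR{$t=1$ to $T$}
\STATE Define $z_h(x)=g_h(x)/(\mu\pi_h)$ and $X_h(x)=(g_h(x)-C\mu\pi_h)_+$
\STATE Draw a fresh sketch $\sk$ and independent $N_h\sim\mathrm{Poisson}(\pi_h)$
\STATE Find all $h$ with $N_h>0$; if there are more than $4k$, return $0$
\STATE Define $J(x)=\frac12\|x\|^2+\sum_hN_h\psi(z_h(x))$ and $\Psi(x)=c(x)+\mu J(x)+\sk(X(x))$
\STATE Compute a high-accuracy minimizer $\hat x$ of $\Psi$ over $\cX$\hfill(Lemma~\ref{lem:sketch})
\STATE Draw independent $v_1,\dots,v_{\Lambda^2}\sim\mathcal N(0,\nabla^2J(\hat x)^{-1})$
\STATE Call $h$ \emph{off} if $z_h(\hat x)\le0$; \emph{on} if $0<z_h(\hat x)\le C-1$ and $\max_i|\ip{\nabla z_h}{v_i}|\le\frac1{20}$; and \emph{unresolved} otherwise
\STATE Set $\phi^{(t)}_h\gets\mathbf 1[h\text{ is on}]$, and set $\pi_h\gets\min\{2\pi_h,4k\}$ for unresolved $h$
\ENDFOR
\STATE Return $\frac1T\sum_t\phi^{(t)}$
\end{algorithmic}
\end{algorithm}

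\begin{theorem}[Quantum Refinement]\label{thm:refine}
Suppose that the $g_h$ have $r$-sparse gradients, that $D(x^*)\le\Delta$, and that
\begin{equation}\label{eq:promise}
c(x)+(1-2\gamma)D(x)\ge c(x^*)+D(x^*)-9\gamma\Delta\qquad\text{for all }x\in\cX.
\end{equation}
Let $\phi$ be the coordinatewise median of $2\Lambda^2+1$ independent runs of Algorithm~\ref{alg:refine}. Then $\err(\phi)\le\Delta/4$ with high probability.

Whether or not the two inequalities hold, the construction takes $\tO(\sqrt{Mn})$ queries to $g$ and $\tO(r\sqrt{Mn}+\poly(n))$ time. Each $\phi_h$ can then be computed from $g_h$ in $\tO(r)$ time.
\end{theorem}

The proof is in Appendix~\ref{app:refine}.

\section{Quantum Algorithm for Convex Generalized Linear Models}

We now assemble the main algorithm, state the matching lower bounds, and specialize the results to common regression tasks.

\subsection{Quantum algorithm for GLM minimization}

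We need two more primitives. The first sums affine functions, and the second converts a convex residual into hinges. They are proved in Appendix~\ref{app:main}, together with the other results of this subsection.

\begin{proposition}[Quantum Vector Summation]\label{prop:sum}
Given queries to $r$-sparse $u_1,\dots,u_m\in\RR^n$ and $\eta\in(0,1)$, a quantum algorithm outputs, with probability $1-O(\Lambda^{-6})$, a vector $\tilde u$ such that
\[
\Big|\ip{\tilde u}{x}-\sum_i\ip{u_i}{x}\Big|\le\eta\sum_i|\ip{u_i}{x}|\qquad\text{for all }x\in\RR^n.
\]
It makes $\tO(\sqrt{mn/\eta})$ queries and runs in $\tO(r\sqrt{mn/\eta}+\poly(n)/\eta)$ time.
\end{proposition}

\begin{lemma}[Hinge Decomposition]\label{lem:hinge}
Let $d:[-1,1]\to\RR_+$ be convex and Lipschitz, and let $\delta>0$. With $\tO(1)$ evaluations and time, one can deterministically compute $O(\Lambda)$ affine functions $g_h$ such that $\sum_h(g_h)_+\le d\le(1+\gamma)\sum_h(g_h)_++2\delta$ on $[-1,1]$.
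\end{lemma}

The dependence on $\epsilon$ is governed by how much the individual losses can change between near-optimal points.

\begin{definition}[Variation Bound]
A number $\Gamma\in[1,2/\epsilon]$ is a \emph{variation bound} if
\[
\sum_i|F_i(x)-F_i(x^*)|\le\Gamma\,(\gap(x)+\epsilon F^*)\qquad\text{for all }x\in\cX.
\]
\end{definition}

\begin{proposition}\label{prop:gamma}
The number $2/\epsilon$ is always a variation bound. If all $f_i^{1/p}$ are convex for some $p>1$, then so is $\min\{2/\epsilon,\sqrt{2/(\beta\epsilon)}\}$, where $\beta=\min\{1,p-1\}$.
\end{proposition}

\begin{algorithm}[htb]
\caption{$\mathsf{QConvexGLM}(\epsilon,s_{\min},\Gamma)$}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Row and loss oracles; a known regularizer $R$; a variation bound $\Gamma$.
\ENSURE A point $x\in\cX$ with $\gap(x)\le4(\epsilon F^*+s_{\min})$.
\STATE $\ell_i\gets0$ for all $i$, $\Delta\gets1$, $\eta\gets\gamma/(12\kappa\Gamma)$
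\WHILE{$\Delta\ge s_{\min}/(12\kappa)$}
\STATE Define hinges $g_h$ for each residual $F_i-\ell_i$, with $\delta=\gamma\Delta/(2m)$\hfill(Lemma~\ref{lem:hinge})
\STATE Compute an $\eta$-accurate estimate $\tilde u$ of $\sum_i\nabla\ell_i$\hfill(Proposition~\ref{prop:sum})
\STATE Define $c(x)=(1-5\gamma)(R(x)+\ip{\tilde u}{x})$
\STATE For each of $\Lambda$ fresh sketches, store a $(\Delta/2)$-minimizer of $c(x)+\sk(g(x)_+)$ as a candidate
\STATE Compute $\phi$ from $(c,g,\Delta)$\hfill(Theorem~\ref{thm:refine})
\STATE $\ell_i\gets\ell_i+\sum_{h\text{ of row }i}\phi_hg_h$ for all $i$ (implicitly), and $\Delta\gets\Delta/2$
\ENDWHILE
\STATE For all candidates $x,x'$, compute an estimate $e(x,x')$ of $F(x)-F(x')$, by applying Proposition~\ref{prop:sum} with accuracy $1/(4\Gamma)$ to the numbers $F_i(x)-F_i(x')$
\STATE Return a candidate $x$ that minimizes $\max_{x'}e(x,x')$
\end{algorithmic}
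\end{algorithm}

\begin{theorem}[Quantum Algorithm for Convex GLMs]\label{thm:main}
Let $F$ be a convex GLM as in \eqref{eq:glm} and Definition~\ref{def:problem}, with row sparsity $r$, and let a variation bound $\Gamma$ be given. There is a quantum algorithm that outputs an $\epsilon$-approximate solution with probability at least $9/10$. It makes $\tO(\sqrt{mn\Gamma})$ row and loss queries and runs in $\tO(r\sqrt{mn\Gamma}+\Gamma\poly(n))$ time.
\end{theorem}

\subsection{Lower bounds}

\begin{theorem}[Quantum Lower Bounds]\label{thm:lower}
Fix a loss $f$, and consider \eqref{eq:glm} with $R=0$ and all $f_i=f$. Let $m\ge10n$, and let $\epsilon$ be at most a constant depending on $f$. A quantum algorithm that finds an $\epsilon$-approximate solution with probability $2/3$ for all data $(a_i,b_i)$ must make
\begin{enumerate}
\item $\Omega(\min\{m,\sqrt{mn/\epsilon}\})$ row queries if $f:\RR\to\RR_+$ is convex, Lipschitz and nonconstant;
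\item $\Omega_p(\min\{m,\sqrt{mn}/\epsilon^{1/4}\})$ row queries if $f(t)=|t|^p$ with $p>1$.
\end{enumerate}
Both bounds hold with $s_{\max}/s_{\min}=\poly(m)$.
\end{theorem}

Since $m$ row queries read all the data, these bounds match the upper bounds throughout the range of parameters. The proof is in Appendix~\ref{app:lower}.

\subsection{Applications}

The first part of Proposition~\ref{prop:gamma} covers the standard losses for classification and robust regression.

\begin{corollary}[Quantum Logistic, Hinge, Quantile and Huber Regression]
For each of these losses and any known nonnegative convex regularizer, an $\epsilon$-approximate solution can be found with $\tO(\sqrt{mn/\epsilon})$ queries, in $\tO(r\sqrt{mn/\epsilon}+\poly(n)/\epsilon)$ time.
\end{corollary}

The second part applies to $|t|^p$ and to the squared hinge. It also applies to the loss $\gamma_p$, which equals $\frac p2t^2$ for $|t|\le1$ and $|t|^p-1+\frac p2$ otherwise. Indeed, for $1<p\le2$ this loss is $C^1$ and satisfies $\gamma_p\gamma_p''\ge\frac{p-1}2(\gamma_p')^2$ away from $\pm1$, so $\gamma_p^{(3-p)/2}$ is convex.

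\begin{corollary}[Quantum Linear, Ridge, Lasso, $\ell_p$ and $\gamma_p$ Regression]\label{cor:lp}
For these tasks, with fixed $p>1$ (and $p\le2$ for $\gamma_p$), an $\epsilon$-approximate solution can be found with $\tO(\sqrt{mn}/\epsilon^{1/4})$ queries, in $\tO(r\sqrt{mn}/\epsilon^{1/4}+\poly(n)/\sqrt\epsilon)$ time. For unregularized $\ell_p$ regression, the same query bound gives a $(1+\epsilon)$-approximation over all of $\RR^n$, with no additive error and no scale ratio.
\end{corollary}

Finally, the $\sqrt{mn}$ dependence does not need a linear predictor. The next theorem covers, for example, multiclass logistic regression, with $n$ the total number of parameters. It concerns queries only, and we do not claim that its dependence on $\epsilon$ is optimal.

\begin{theorem}[Quantum Convex Empirical Risk Minimization]\label{thm:erm}
Let $F=R+\sum_{i=1}^mF_i$ with arbitrary convex $F_i:\RR^n\to\RR_+$, and suppose that a query returns a description of $F_i$. Then an $\epsilon$-approximate solution can be found with probability $9/10$ using $\tO(\sqrt{mn}/\epsilon^{5/2})$ queries.
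\end{theorem}

This theorem and the last sentence of Corollary~\ref{cor:lp} are proved in Appendix~\ref{app:applications}.

\appendix

\section{Proof of Theorem~\ref{thm:lp}}\label{app:lp}

Throughout the appendices, $\omega(t)=t-\ln(1+t)$ for $t>-1$. We have $\omega(t)\ge t^2/(2+2|t|)$ always, and $\omega(t)\ge t^2/2$ for $t\le0$.

\subsection{Dilated ellipsoids}

Let $P\subset\RR^d$ be a full-dimensional polytope with slacks $s_j(x)=b_j-\ip{a_j}{x}$. Constraints with $a_j=0$ are ignored. Fix shifts $\rho_j\ge0$. For an ellipsoid $\theta=(x,B)$ with center $x$ and $B\succ0$, define the \emph{margin}
\[
\mar_j(\theta)=\ln\frac{s_j(x)}{\|Ba_j\|}-\rho_j.
\]
The condition $\mar_j(\theta)\ge0$ is the convex constraint $e^{\rho_j}\|Ba_j\|\le s_j(x)$. For a convex function $G$, consider the program
\begin{equation}\label{eq:ellipsoid}
\text{maximize }V_G(\theta):=\ln\det B-G(x)\quad\text{subject to }\mar_j(\theta)\ge0\text{ for all }j.
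\end{equation}

\begin{lemma}\label{lem:john}
Let $\theta=(x,B)$ solve \eqref{eq:ellipsoid}. There are multipliers $y_j\ge0$, supported on the tight constraints and summing to $d$, with the following properties. Let $\theta'=(x',B')$ have $s_j(x')>0$ for all tight $j$. Put $\delta_j=s_j(x')/s_j(x)-1$ and $E=V_G(\theta)-V_G(\theta')$.
\begin{enumerate}
\item[(a)] $G(x')-G(x)\ge\sum_jy_j\delta_j$. In particular, $G(x)\le\min_PG+d$.
\item[(b)] $E\ge\sum_jy_j\big(\omega(\delta_j)+\mar_j(\theta')\big)$.
\item[(c)] There is an absolute constant $c_0\in(0,1)$ such that the following holds. Suppose that all $\rho_j\le1$, that $\theta'$ satisfies the constraints tight at $\theta$, and that $E\le c_0\tau^2$ with $0<\tau\le1$. Then $|\mar_j(\theta')-\mar_j(\theta)|<\tau$ for every $j$, and $\det B'\le2^d\det B$.
\end{enumerate}
The solution $\theta$ is unique, and it is unchanged if constraints that are not tight are removed.
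\end{lemma}

\begin{proof}
A linear change of coordinates makes $B=I$ and preserves margins and differences of $V_G$. Put $u_j=a_j/\|a_j\|$. Slater's condition holds, and the optimality conditions are
\[
\sum_jy_ju_ju_j^\top=I,\qquad-\sum_jy_j\frac{a_j}{s_j(x)}\in\partial G(x).
\]
Taking the trace gives $\sum_jy_j=d$. The subgradient inequality gives (a), where for the last claim we use $\delta_j\ge-1$ on $P$.

By Jensen's inequality, $\ln\|B'u_j\|\ge u_j^\top(\ln B')u_j$. Hence $\sum_jy_j\ln\|B'u_j\|\ge\ln\det B'$, and so
\[
E\ge\sum_jy_j\delta_j-\ln\det B'\ge\sum_jy_j(\delta_j-\ln\|B'u_j\|).
\]
For tight $j$ we have $\mar_j(\theta')=\ln(1+\delta_j)-\ln\|B'u_j\|$. This proves (b).

For (c), let $z=x'-x$. Tight constraints have $\delta_j=-e^{-\rho_j}\ip{u_j}{z}$, so (b) gives $E\ge e^{-2}\|z\|^2/(2+2\|z\|)$. They also have $\|B'u_j\|\le1+\delta_j$, so
\begin{equation}\label{eq:trace}
\operatorname{Tr}B'=\sum_jy_ju_j^\top B'u_j\le d+\sum_jy_j\delta_j\le d+G(x')-G(x).
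\end{equation}
Thus $E\ge\operatorname{Tr}B'-d-\ln\det B'=\sum_i\omega(\lambda_i(B')-1)$. For small $c_0$, both $\|z\|$ and $\|B'-I\|$ are therefore $O(\sqrt E)$. Every constraint satisfies $\|a_j\|\le s_j(x)$, so both $s_j$ and $\|Ba_j\|$ change by a factor $1\pm O(\sqrt E)$. This proves (c).

Finally, (b) shows that $\theta$ is optimal for its tight constraints alone. The estimates just given, with $e^{-2}$ replaced by $\min_je^{-2\rho_j}$, show that $E=0$ forces $\theta'=\theta$.
\end{proof}

\begin{lemma}\label{lem:path}
Let $\theta$ and $\theta'$ solve \eqref{eq:ellipsoid} for $G$ and $(1+h)G$, where $h>0$. Then each is within $2dh^2$ of optimal for the other program.
\end{lemma}

\begin{proof}
The two suboptimalities are nonnegative, and their sum is $\bar E=h(G(x)-G(x'))$. By Lemma~\ref{lem:john}(a), Cauchy--Schwarz and Lemma~\ref{lem:john}(b),
\[
\bar E\le h\sum_jy_j(-\delta_j)_+\le h\Big(2d\sum_jy_j\omega(\delta_j)\Big)^{1/2}\le h\sqrt{2d\bar E}.\qedhere
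\]
\end{proof}

\subsection{The algorithm}

Translate and scale so that the known ball is the unit ball. Then $b_j\ge\|a_j\|$. Choose a moderate $\varrho$ with $Q\subseteq[-\varrho,\varrho]^d$, and add a coordinate $\sigma$ with the constraints $|x_i|\le\sigma\le\varrho$. We call these constraints and the faces of $Q$ \emph{explicit}. From now on, $P$ and $d$ refer to the lifted polytope, which projects onto the original one.

Draw the shifts $\rho_j$ independently from the exponential distribution of rate $\Lambda^2$. With high probability they are all at most $1$. Let $\tau=\Lambda^{-3}$, and let $L$ be the least integer with $2d\,4^{-L}\le c_0\tau^2$. Then $2^L=\tO(\sqrt d)$ and $L=O(\Lambda)$.

We follow the solution of \eqref{eq:ellipsoid} through two phases. First $G=t\sigma$, with $t$ decreasing from $100d^2$ to a value $t_1$ at which both $t_1\sigma$ and $t_1\Phi$ vary by at most $c_0\tau^2/2$ over $P$. Then $G=t\Phi$, with $t$ increasing from $t_1$ to at least $3d/\zeta$. These phases consist of $O(\Lambda)$ epochs, in each of which $t$ changes by a factor $2$.

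An epoch has geometrically spaced steps $k=0,\dots,2^L$, with exact solutions $\theta_k$. The \emph{level} of step $k$ is the largest $\ell\le L$ with $2^\ell\mid k$. Since $2^u-1\le u$ on $[0,1]$, Lemma~\ref{lem:path} shows that
\begin{equation}\label{eq:window}
\theta_{k-2^\ell}\text{ is within }c_0\tau^24^\ell\text{ of optimal at step }k.
\end{equation}

The algorithm stores a set $S$ of constraints, initially the explicit ones. At a step of level $\ell$ it does the following.
\begin{enumerate}
\item Solve \eqref{eq:ellipsoid} classically, using only the constraints in $S$, to accuracy $c_0\tau^2/4$. Call the result $\hat\theta$.
\item Prepare a Gaussian sketch that estimates each $\mar_j(\hat\theta)$ within $\tau/2$.
\item By quantum search, add to $S$ all $j\notin S$ whose estimate is at most $4(\ell+1)\tau$.
\end{enumerate}
The first item takes polynomial time by the ellipsoid method. The required conditioning follows from \eqref{eq:trace}: applied to a fixed small ball $\theta'$, it shows that $\|B^{-1}\|$ is moderate.

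\paragraph{Correctness.}
Assume that all shifts are at most $1$ and that all sketches and searches succeed. We claim that at the start of step $k$, every $j\notin S$ has $\mar_j(\theta_k)>0$.

At the very first step, Lemma~\ref{lem:john}(a) shows that the center has $\sigma\le1/(100d)$. The ellipsoid lies in the cone $|x_i|\le\sigma$, and hence in the ball of radius $1/50$ about the origin. As $b_j\ge\|a_j\|$, every constraint that is not explicit has margin at least $\ln49-1>0$.

If the claim holds at a step, then $\theta_k$ solves the program restricted to $S$. By Lemma~\ref{lem:john}(c), the estimates are then within $\tau$ of $\mar_j(\theta_k)$. After the search, all $j\notin S$ have margin greater than $3\tau$. Margins change by less than $\tau$ at the next step, by Lemma~\ref{lem:john}(c) and either \eqref{eq:window} or, between the phases, the choice of $t_1$. This proves the claim.

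At the last step, Lemma~\ref{lem:john}(a,c) shows that the center $\hat x$ lies in $P$ and satisfies $t\Phi(\hat x)\le t\min_P\Phi+2d+1$. It is therefore $\zeta$-optimal.

\paragraph{The number of constraints found.}
Fix a step $k$ of level $\ell<L$, and put $\xi=(4\ell+6)\tau\le1$. Step $k-2^\ell$ has a higher level. So a constraint $j$ found at step $k$ satisfies
\[
\mar_j(\theta_k)\le\xi-\tau\qquad\text{and}\qquad\mar_j(\theta_{k-2^\ell})\ge\xi+\tau.
\]
Let $\mathcal A_j$ be the set of shift vectors $\rho$ with all entries at most $1$ for which these two inequalities hold. Let $\mathcal B_j$ be the set of all $\rho$ for which the multiplier at step $k$ satisfies $y_j\ge c_0\tau^2$ and $\mar_j(\theta_{k-2^\ell})\ge\tau$. Any fixed measurable choice of multipliers may be used.

Take $\rho\in\mathcal A_j$, and obtain $\rho'$ by adding $\xi$ to $\rho_j$. We show that $\rho'\in\mathcal B_j$. The ellipsoid $\theta_{k-2^\ell}$ remains feasible, hence optimal, and its margin at $j$ is still at least $\tau$. The new solution $\theta_k'$ is feasible for $\rho$, and its $\rho$-margin at $j$ is at least $\xi$. This exceeds the margin of $\theta_k$ by at least $\tau$, so Lemma~\ref{lem:john}(c) gives
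\[
V_G(\theta_k)-V_G(\theta_k')>c_0\tau^2.
\]
Now apply Lemma~\ref{lem:john}(b) for the shifts $\rho'$, with solution $\theta_k'$ and test ellipsoid $\theta_k$. Only the margin at $j$ can be negative, and it is at least $-\xi$. Thus $-c_0\tau^2\ge-\xi y_j'$, so $y_j'\ge c_0\tau^2$ and $\rho'\in\mathcal B_j$.

The shift multiplies the density of $\rho$ by $e^{-\Lambda^2\xi}=\Omega(1)$. Hence $\Pr[\mathcal A_j]=O(\Pr[\mathcal B_j])$. For every $\rho$, Lemma~\ref{lem:john}(b) and \eqref{eq:window} give
\[
\sum_jy_j\mar_j(\theta_{k-2^\ell})\le c_0\tau^24^\ell,
\]
so at most $4^\ell/\tau$ of the events $\mathcal B_j$ occur. Therefore $\sum_j\Pr[\mathcal A_j]=\tO(4^\ell)$. For $\ell=L$, omit the conditions on $\theta_{k-2^\ell}$. Then $\sum_jy_j=d$ shows that at most $d/(c_0\tau^2)\le4^L$ events $\mathcal B_j$ occur, and the same bound follows.

\paragraph{Complexity.}
An epoch has $O(2^{L-\ell})$ steps of level $\ell$. By Jensen's inequality, its expected number of queries on the success event is
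\[
\sum_{\ell=0}^L2^{L-\ell}\cdot\tO\big(\sqrt{M4^\ell}\big)=\tO(\sqrt{Md}).
\]
Similarly, the expected final size of $S$ is $\tO(d)$. Each test takes $\tO(r)$ time. We abandon a run if either quantity exceeds ten times its bound, and make up to $\Lambda^2$ attempts. This gives the stated worst-case cost.

For groups of constraints, use one shift per group and compute margins exactly. Define the margin of a group as the minimum over its members, and its multiplier as the sum. The argument above then applies with $j$ ranging over groups.\qed

\section{Proof of Theorem~\ref{thm:refine}}\label{app:refine}

\subsection{Proof of Lemma~\ref{lem:sketch}}

Each index lies in at most $\Lambda^2$ buckets and $\EE W_h=\ln(eM)$. This proves the first claim.

For the second, the probability that some set of $s\le k_0$ indices meets fewer than $s$ buckets is at most $\sum_{s\ge1}(2k_0M2^{-\Lambda^2})^s$. Assume that there is no such set. Let $A$ belong to the family. If $|A|>k_0$, the number of $h\in A$ with $W_h\ge|A|/k_0$ is binomial with mean $k_0$. It is at least $k_0/2$ except with probability $e^{-k_0/8}$, and we can take a union bound over the family. If $|A|\le k_0$, we use $W_h\ge1$. In both cases,
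\[
\sum_b\max_{h\in b\cap A}W_h\ge|A|/2.
\]
Sorting the entries of a nonzero $X$ gives a $u>0$ with $u\,|\{h:X_h\ge u\}|\ge\|X\|_1/\ln(eM)$. Hence $\sk(X)\ge\|X\|_1$. The sets $\{h:g_h(x)\ge u\}$ have VC dimension at most $n+1$, so there are $2^{O(n\Lambda)}$ of them.

For the third claim, introduce a variable $\xi_b\in[0,\Xi]$ for each bucket, with constraints $W_hg_h(x)\le\xi_b$ for $h\in b$. For a sufficiently large moderate $\Xi$, every point with $x\in\cX$ and all $\xi_b\ge\Xi/2$ is feasible. Apply Theorem~\ref{thm:lp} to $\Phi(x)+2\ln(eM)\sum_b\xi_b$, with $\tO(M)$ constraints in dimension $\tO(n)$.\qed

\subsection{Analysis of one round}

We first record some properties of $\psi$. With $y=\psi'(z)\in(0,1)$,
\[
z=\frac1{1-y}-\frac1y,\qquad\psi''(z)=\big(y^{-2}+(1-y)^{-2}\big)^{-1}\le\frac18.
\]
It follows that $z\psi'(z)\ge z_+-1$, that $\psi'(-\frac32)=\frac13$ and $\psi'(\frac32)=\frac23$, and that $\psi''=\Omega(C^{-2})$ on $[0,C]$. The function $\psi$ is the conjugate of a standard self-concordant function, so it is standard self-concordant, and so is $J$. Consequently $|(\ln\psi'')'|\le1$, and
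\begin{equation}\label{eq:sc}
J(x)\ge J(x_0)+\ip{\nabla J(x_0)}{x-x_0}+\omega\big(\|x-x_0\|_{\nabla^2J(x_0)}\big)
\end{equation}
for all $x,x_0$; see \citet[Section~5.1]{nesterov2018}.

Call a round \emph{regular} if it starts with $\sum_h\pi_h\le2k$. Fix a regular round and condition on the past. With high probability the algorithm does not return early. Let $x_0$ be the exact minimizer of $\Psi$, and put $H=\nabla^2J(x_0)$ and $\hat H=\nabla^2J(\hat x)$. Since $\Psi$ is $\mu$-strongly convex, we can choose the accuracy so that $|z_h(\hat x)-z_h(x_0)|\le1/10$ for all $h$. Then $\hat H\preceq2H$. Write
\[
g_h^*=g_h(x^*),\qquad U=\sum_{h\text{ unresolved}}(g_h^*)_+\le\Delta,
\]
and let $N(A)$ and $\pi(A)$ denote sums over a set $A$ of indices.

For the analysis only, let $x^h$ minimize $\Psi+\mu\psi(z_h)$ over $\cX$. This is the solution when $N_h$ is increased by one. Define
\[
\phi_h^+:=\psi'(z_h(x^h)).
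\]

\paragraph{Step 1: A uniform lower bound.}
Consider the sets $\{h:\alpha z_h(0)+\ip{\nabla z_h}{v}>u\}$ for $\alpha,u\in\RR$ and $v\in\RR^n$, their complements, and all intersections of at most three of these. This family has $2^{O(n\Lambda)}$ members. A Poisson variable with mean $\lambda$ is below $\lambda-\sqrt{2\lambda k_0}$ with probability at most $e^{-k_0}$. So with high probability every member $A$ satisfies
\begin{equation}\label{eq:poisson}
N(A)\ge(1-\gamma)\pi(A)-k_0/\gamma.
\end{equation}
Apply this to $A=\{h:z_h(x)>u\}$ and integrate over $u\in[0,C]$. Since $k\ge Ck_0/\gamma$,
\[
\mu\sum_hN_hz_h(x)_+\ge(1-\gamma)\sum_h\min\{g_h(x)_+,C\mu\pi_h\}-\gamma\Delta.
\]
Adding $\sk(X(x))\ge\sum_hX_h(x)$ shows that, with high probability,
\begin{equation}\label{eq:uniform}
\mu\sum_hN_hz_h(x)_++\sk(X(x))\ge(1-\gamma)D(x)-\gamma\Delta\qquad\text{for all }x.
\end{equation}

\paragraph{Step 2: The error of $\phi^+$.}
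Let $V=\{h:z_h(x_0)\ge C\}$, and let $X_V$ be $X$ with the entries outside $V$ set to zero. Replacing $X$ by $X_V$ does not change $\Psi$ near $x_0$, so $x_0$ also minimizes the resulting convex function. Its first-order condition, tested at $x^*$, is
\[
c(x^*)+\sk(X_V(x^*))+\mu\ip{\nabla J(x_0)}{x^*-x_0}\ge c(x_0)+\sk(X(x_0)).
\]
Expand $\nabla J$, and use $\mu\ip{x_0}{x^*-x_0}\le\mu n\le\gamma\Delta$ and $z\psi'(z)\ge z_+-1$. Then apply \eqref{eq:uniform} and \eqref{eq:promise} at $x_0$. This gives
\begin{equation}\label{eq:stationary}
\sk(X_V(x^*))+\sum_h\frac{N_h}{\pi_h}\psi'(z_h(x_0))\,g_h^*\ \ge\ D(x^*)+\gamma D(x_0)-11\gamma\Delta-\mu\sum_hN_h.
\end{equation}

We now take expectations. The Poisson identity $\EE[N_hq(N)]=\pi_h\EE[q(N+e_h)]$ shows that the sum on the left has mean $\EE\sum_h\phi_h^+g_h^*$. Also $\mu\,\EE\sum_hN_h\le2\gamma\Delta$.

For the first term, the event $h\in V$ is independent of $W_h$. To see this, fix all other random choices. If $z_h(x_0)<C$ for one value of $W_h$, then $X_h$ vanishes near $x_0$. So $x_0$ is a local, and hence the global, minimizer for every value of $W_h$. Since $X_h(x^*)\le(g_h^*)_+$, Lemma~\ref{lem:sketch}(1) gives
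\begin{equation}\label{eq:independent}
\EE\,\sk(X_V(x^*))\le\kappa\sum_h\Pr[h\in V]\,(g_h^*)_+.
\end{equation}
Every $h\in V$ has $z_h(\hat x)>C-1$ and is unresolved. Allowing $\gamma\Delta$ for the failure events, we obtain
\begin{equation}\label{eq:key}
\EE\err(\phi^+)+\gamma\,\EE D(x_0)\le14\gamma\Delta+\kappa\,\EE U.
\end{equation}

\paragraph{Step 3: Comparing $\phi^{(t)}$ with $\phi^+$.}
Let $\lambda_h=\|\nabla z_h\|_{\hat H^{-1}}$. Each $\ip{\nabla z_h}{v_i}$ is Gaussian with variance $\lambda_h^2$. Thus, with high probability, every $h$ that passes the Gaussian test has $\lambda_h\le1/8$, and every $h$ that fails it has $\lambda_h\ge1/(20\Lambda)$.

Put $\nu=\|x^h-x_0\|_H$. By \eqref{eq:sc} and the optimality of $x_0$ and $x^h$,
\[
\omega(\nu)\le\frac{\Psi(x^h)-\Psi(x_0)}{\mu}\le\psi(z_h(x_0))-\psi(z_h(x^h))\le\nu\,\|\nabla z_h\|_{H^{-1}}.
\]
In particular $z_h(x^h)\le z_h(x_0)$, because $\psi$ is increasing. If $h$ is off, then $z_h(x^h)\le1/10$, and so $\phi_h^+\le2/3$. If $h$ is on, then $\|\nabla z_h\|_{H^{-1}}\le\sqrt2\lambda_h\le1/4$, which forces $\nu\le1$. Hence $z_h(x^h)\ge-1/10-1/4$, and so $\phi_h^+\ge1/3$.

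The contribution of $h$ to $\err(\phi)$ is $(1-\phi_h)g_h^*$ if $g_h^*\ge0$, and $\phi_h|g_h^*|$ otherwise. Therefore
\begin{equation}\label{eq:round}
\err(\phi^{(t)})\le3\err(\phi^+)+U.
\end{equation}

\paragraph{Step 4: Growth of the sampling rates.}
Indices with $z_h(\hat x)>C-1$ have $g_h(x_0)\ge C\mu\pi_h/2$, so their total rate is at most $2D(x_0)/(C\mu)$. By \eqref{eq:key} we have $\EE D(x_0)\le2\kappa\Delta/\gamma$. The mean of this total rate is thus at most $4\kappa k/(\gamma^2C)=\gamma k/(2T)$.

The other unresolved indices have $0<z_h(\hat x)\le C-1$ and fail the Gaussian test. Call this set $A$. We have
\[
\sum_hN_h\psi''(z_h(\hat x))\lambda_h^2=\operatorname{Tr}\big(\hat H^{-1}(\hat H-I)\big)\le n,
\]
so $N(A)=O(k_0C^2)$. The set $A$ is a union of $2\Lambda^2$ members of the family in Step 1. Hence \eqref{eq:poisson} gives $\pi(A)=O(k_0\Lambda^2C^2)$. If the constant in $k$ is large enough, then
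\begin{equation}\label{eq:growth}
\EE\,\pi(\text{unresolved indices})\le\gamma k/T.
\end{equation}

\subsection{Combining the rounds}

By \eqref{eq:growth}, the expected total increase of $\sum_h\pi_h$ over the regular rounds is at most $\gamma k$. So all $T$ rounds are regular except with probability $\gamma$.

A rate starts at $k/M$ and is at most $2k$ in a regular round. Each $h$ is therefore unresolved in at most $\log_2(4M)$ regular rounds, and the sum of $U$ over these rounds is at most $\Delta\log_2(4M)\le\gamma\Delta T/\kappa$. By \eqref{eq:key} and \eqref{eq:round},
\[
\EE\Big[\frac1T\sum_{t\text{ regular}}\err(\phi^{(t)})\Big]\le50\gamma\Delta.
\]
The function $\err$ is affine. By Markov's inequality, a run therefore returns a vector of error at most $\Delta/16$ with probability at least $0.9$. Call such a run \emph{good}.

With high probability, at least three quarters of the runs are good. For each $h$, at least half of all runs have an error at $h$ no smaller than that of the median. So at least a quarter of all runs have this property and are good. Summing over $h$ and the good runs gives $\err(\phi)\le4\cdot\Delta/16$.

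Finally, $T$ and $C$ are $\tO(1)$, and $k=\tO(n)$. Each round makes one search for at most $4k+1$ items and one call to Lemma~\ref{lem:sketch}(3). The history of an index is recomputed from $g_h$ by $\tO(1)$ inner products with stored vectors. This gives the stated costs.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Subroutines}

\begin{proof}[Proof of Proposition~\ref{prop:sum}]
Let $U$ have rows $u_i$, and let $U'$ be given by Fact~\ref{fact:l1}, with $N=\tO(n)$ rows. The two matrices have the same row space. With $(U')^+$ the pseudoinverse, the vectors $v_i=((U')^+)^\top u_i\in\RR^N$ therefore satisfy $(U')^\top v_i=u_i$. For a standard Gaussian vector $\xi$,
\[
\sum_i\|v_i\|_2=\sqrt{\pi/2}\;\EE\|U(U')^+\xi\|_1\le2\sqrt{\pi/2}\;\EE\|U'(U')^+\xi\|_1\le2N,
\]
since $U'(U')^+$ is an orthogonal projection. A Gaussian sketch gives weights $w_i$, computable in $\tO(r)$ time, with $\|v_i\|_2\le w_i-N/m\le2\|v_i\|_2$. Thus $\sum_iw_i\le5N$.

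If $m\le10N/\eta$, read all rows. Otherwise, find the at most $5N/\eta\le m/2$ rows with $w_i>\eta$ and sum them exactly. This takes $\tO(\sqrt{mN/\eta})$ queries. The other rows, which we call light, have total weight $Z\in[N/2,5N]$.

Amplitude amplification prepares the distribution $w_i/Z$ on light rows coherently, with negligible error, using $\tO(\sqrt{m\eta/N})$ queries. Amplitude estimation gives $\hat Z\in(1\pm\eta)Z$ at $\tO(1/\eta)$ times that cost. Apply Fact~\ref{fact:mean} to $Y=v_i/w_i$ with $\delta=\eta/N$, obtaining $\hat y$. This takes $\tO(N/\eta)$ preparations, hence $\tO(\sqrt{mN/\eta})$ queries. The dense vector $v_i$ is computed only $\tO(N/\eta)$ times, which gives the time bound.

The sum of the light rows is $Z(U')^\top\EE Y$, and we estimate it by $\hat Z(U')^\top\hat y$. The error at $x$ is at most
\[
\hat Z\,\|\hat y-\EE Y\|_\infty\|U'x\|_1+|\hat Z/Z-1|\,\|Ux\|_1\le21\eta\|Ux\|_1.
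\]
Rescaling $\eta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hinge}]
Let $\bar d$ interpolate $d$ linearly on a uniform grid of moderate size, so that $d\le\bar d\le d+\delta$. Put $d_0=(\bar d-\delta)_+$. Then $d-\delta\le d_0\le d$, and the values and slopes of $d_0$ are available from $O(1)$ evaluations of $d$.

Find a minimizer $t_0$ of $d_0$ by binary search. There are $O(\Lambda)$ levels $\delta(1+\gamma)^j$, $j\ge0$, in $(\min d_0,\max d_0]$. For each level and each side of $t_0$, find by binary search the point where $d_0$ takes that value, if it exists, and take a supporting line there. Let $d_1$ be the maximum of these lines and the constant $d_0(t_0)$. Monotonicity on both sides of $t_0$ gives $d_1\le d_0\le(1+\gamma)d_1+\delta$.

The function $d_1$ is convex, has $O(\Lambda)$ linear pieces, and is minimized at $t_0$. It is thus a nonnegative constant plus one hinge per breakpoint, opening away from $t_0$. The constant is a hinge of slope zero.
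\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gamma}]
The first claim follows from $\sum_i|F_i(x)-F_i(x^*)|\le\gap(x)+2F^*$.

For the second, put $A_i=F_i(x)$ and $B_i=F_i(x^*)$. For $\alpha\in[0,1]$, convexity gives
\[
F^*\le(1-\alpha)R(x^*)+\alpha R(x)+\sum_i\big((1-\alpha)B_i^{1/p}+\alpha A_i^{1/p}\big)^p,
\]
with equality at $\alpha=0$. The derivative there is nonnegative, so
\[
\gap(x)\ge\sum_i\big(A_i+(p-1)B_i-pA_i^{1/p}B_i^{1-1/p}\big)\ge\beta\sum_i\big(\sqrt{A_i}-\sqrt{B_i}\big)^2.
\]
The last step is the refined Young inequality \citep{kittaneh2010}: for $\lambda\le1/2$,
\[
\lambda A+(1-\lambda)B-\lambda(\sqrt A-\sqrt B)^2=2\lambda\sqrt{AB}+(1-2\lambda)B\ge A^\lambda B^{1-\lambda}.
\]
By Cauchy--Schwarz,
\[
\Big(\sum_i|A_i-B_i|\Big)^2\le\frac2\beta\gap(x)\,(\gap(x)+2F^*)\le\frac2{\beta\epsilon}(\gap(x)+\epsilon F^*)^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

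We first bound the cost of Algorithm~\ref{alg:main}. There are $O(\Lambda)$ stages. Each $\ell_i$ is an affine function of $\ip{a_i}{x}$. So Lemma~\ref{lem:hinge} applies to $F_i-\ell_i$ in the variable $\ip{a_i}{x}/\|a_i\|_1$, and all hinges have $r$-sparse gradients. If $a_i=0$, the residual is itself a constant hinge. The values and slopes of the residuals grow by at most a constant factor per stage, so they stay moderate. We pad to the same number $M=O(m\Lambda)$ of hinges in every stage.

The whole history of a row can be recomputed, stage by stage, with one row query, $\tO(1)$ loss queries and $\tO(r)$ time. The stated costs now follow from Lemma~\ref{lem:sketch}, Theorem~\ref{thm:refine} and Proposition~\ref{prop:sum}. The last of these is called $O(\Lambda^4)$ times, so we may assume that all calls succeed.

We turn to correctness. Put $s=\epsilon F^*+s_{\min}$ and $\bar D=\sum_i(F_i-\ell_i)$. Since $\phi_hg_h\le(g_h)_+$, we always have $\ell_i\le F_i$ on $\cX$. We claim that every stage with $\Delta\ge s/(12\kappa)$ starts with $\bar D(x^*)\le\Delta$. This holds at the first stage.

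Suppose that it holds at such a stage. By Lemma~\ref{lem:hinge},
\[
D\le\bar D\le(1+\gamma)D+\gamma\Delta\qquad\text{on }\cX.
\]
Let $u=\sum_i\nabla\ell_i$. By the variation bound and the choice of $\eta$,
\begin{align*}
|\ip{\tilde u-u}{x-x^*}|&\le\eta\sum_i|\ell_i(x)-\ell_i(x^*)|\\
&\le\eta\big(\Gamma(\gap(x)+s)+\bar D(x)+\bar D(x^*)\big)\le\gamma\big(\gap(x)+\bar D(x)+2\Delta\big).
\end{align*}
The function $R(x)+\ip ux$ differs from $F(x)-\bar D(x)$ by a constant. Hence
\[
\frac{c(x)-c(x^*)}{1-5\gamma}\ge(1-\gamma)\gap(x)-(1+3\gamma)D(x)+D(x^*)-4\gamma\Delta.
\]
Multiplying by $1-5\gamma$ and using $D(x^*)\le\Delta$ gives
\begin{equation}\label{eq:stage}
c(x)+(1-2\gamma)D(x)\ge c(x^*)+D(x^*)-9\gamma\Delta+\tfrac12\gap(x).
\end{equation}
This implies \eqref{eq:promise}, so $\err(\phi)\le\Delta/4$. The new residual at $x^*$ is
\[
\bar D(x^*)-D(x^*)+\err(\phi)\le2\gamma\Delta+\Delta/4\le\Delta/2,
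\]
which proves the claim.

Now consider a stage with $s/(12\kappa)\le\Delta\le s/(6\kappa)$. By Lemma~\ref{lem:sketch}(1) and Markov's inequality, one of its $\Lambda$ sketches has $\sk(g(x^*)_+)\le2\kappa\Delta$, except with probability $2^{-\Lambda}$. By Lemma~\ref{lem:sketch}(2), the corresponding candidate $x$ satisfies $c(x)+D(x)\le c(x^*)+2\kappa\Delta+\Delta/2$. Then \eqref{eq:stage} gives $\gap(x)\le6\kappa\Delta\le s$. Later stages only add candidates.

It remains to check the selection. By the variation bound, the error of $e(x,x')$ is at most $(\gap(x)+\gap(x')+2s)/4$. The best candidate $x^\circ$ therefore has $e(x^\circ,x')\le s$ for all $x'$. The output $x$ then satisfies
\[
s\ge e(x,x^\circ)\ge\tfrac34\gap(x)-\tfrac54\gap(x^\circ)-\tfrac12s,
\]
so $\gap(x)\le4s$. Running the algorithm with parameters $(\epsilon/4,s_{\min}/4,4\Gamma)$ proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

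Let $N=\lfloor m/(2n)\rfloor-1$, and let $w$ be an integer with $1\le w\le N/2$. Deciding whether an $N$-bit string has weight $w$ or $w+1$ takes $\Omega(\sqrt{Nw})$ quantum queries \citep{nayak1999}. By \citet[Theorem~1.1]{lee2013}, solving $n$ instances simultaneously with probability $0.7^{n/2}$ takes $\Omega(n\sqrt{Nw})=\Omega(\sqrt{mnw})$ queries.

The same bound holds for solving all but $n/100$ of the instances with probability $2/3$. For $n<100$ this follows from the bound for one instance. For $n\ge100$, guessing the set of errors solves all instances with probability at least $\frac23(0.94)^n\ge0.7^{n/2}$.

Given instances $y^1,\dots,y^n$ and $p\ge1$, create the rows $(a,b)=y_j^k\cdot(e_k,1)$ for $k\in[n]$ and $j\in[N]$, and the rows $(w+\frac12)^{1/p}(e_k,-1)$ for $k\in[n]$. A row query costs $O(1)$ bit queries. For the loss $|t|^p$, the objective is
\[
G(x)=\sum_{k=1}^n\Big(|y^k|\,|x_k-1|^p+(w+\tfrac12)\,|x_k+1|^p\Big),
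\]
and $\min_\cX G\le G(0)\le4nw$.

The $k$-th term has derivative $\pm p/2$ at zero, with a sign that determines $|y^k|$. For $p=1$ this term is linear on $[-1,1]$. For $p>1$ its second derivative is $O_p(w)$ on $[-\frac12,\frac12]$. By convexity, if $x_k$ is zero or has the wrong sign, the term exceeds its minimum by at least $\lambda$, where $\lambda=1/2$ for $p=1$ and $\lambda=\Theta_p(1/w)$ for $p>1$.

Set $s_{\min}=\lambda/400$. If $\epsilon w\le\lambda/1600$, an $\epsilon$-approximate solution has at most $n/200$ wrong signs. We may take $w=\Theta(\min\{N,1/\epsilon\})$ for $p=1$, and $w=\Theta_p(\min\{N,\epsilon^{-1/2}\})$ for $p>1$. Also $G=O_p(m)$ on $2\cX$. After padding with zero rows, this proves the theorem for $|t|^p$.

Finally, let $f$ be nonnegative, convex, Lipschitz and nonconstant. Then $(f(Kt)+f(-Kt))/K\to\alpha|t|$ locally uniformly as $K\to\infty$, for some $\alpha>0$. Replace each row $(a,b)$ of the instance for $p=1$ by the two rows $\pm K(a,b)$, and pad to $m$ rows with zeros. Then $F/(\alpha K)\to G$ uniformly on $2\cX$. Scale $s_{\min}$ by $\alpha K$. For large $K$, an approximate solution has at most $n/100$ wrong signs, and the scale ratio remains $O(m)$.\qed

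\section{Applications}\label{app:applications}

\begin{proof}[Proof of the last sentence of Corollary~\ref{cor:lp}]
Let $A$ have rows $a_i$. Compute a constant-factor spectral approximation $[\tilde A,\tilde b]$ of $[A,b]$ with $\tO(\sqrt{mn})$ row queries \citep[Theorem~3.1]{apers2023}. Let $x_1$ be its least-squares solution, with residual norm $\nu$. Both $\|Ax_1-b\|_2$ and $\min_x\|Ax-b\|_2$ are $\Theta(\nu)$. If $\nu=0$, return $x_1$.

Otherwise, comparison of the $\ell_2$ and $\ell_p$ norms shows that the optimal $\ell_p$ residual is $\Omega(\nu/\sqrt m)$, and that an optimum $x$ has $\|A(x-x_1)\|_2=O(\sqrt m\,\nu)$. Substitute $x=x_1+K\sqrt m\,\nu\,((\tilde A^\top\tilde A)^+)^{1/2}x'$ with a large constant $K$. Then an optimum has $x'\in\cX$. We can take $s_{\min}\le\epsilon F^*$ and $s_{\max}/s_{\min}=(mn)^{O(p)}/\epsilon$, and halve $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
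Replace each $F_i$ by the maximum of zero and its supporting planes on a fine net of $\cX$. This changes $F$ by at most $\epsilon s_{\min}$. The version of Theorem~\ref{thm:lp} for groups then extends Lemma~\ref{lem:sketch}(3) to these losses. We try all $O(\Lambda)$ relevant powers of two for $\Delta$, and analyze one with $F^*+s_{\min}\le\Delta\le2(F^*+s_{\min})$. Assume that $\epsilon\le1/2$.

Put $\vartheta=\epsilon^2\Delta/k_0$, and start with $\pi_i=1/m$. In each round, draw a fresh sketch and $N_i\sim\mathrm{Poisson}(\pi_i)$. Let $X_i=(F_i-\vartheta\pi_i)_+$, and let $x_0$ minimize
\[
\Psi(x)=R(x)+\frac{\epsilon\Delta}n\|x\|^2+\sum_i\frac{N_i}{\pi_i}F_i(x)+\sk(X(x))
\]
over $\cX$. Compute $\hat x$ close enough to $x_0$ that $R$ and each $F_i$ differ by at most $\vartheta/(2m)$ at the two points. Then double $\pi_i$ whenever $F_i(\hat x)\ge\vartheta\pi_i/2$.

Apply \eqref{eq:poisson}, with $\epsilon$ in place of $\gamma$, to the level sets of $(F_i(x)/\pi_i)_i$. Apply Lemma~\ref{lem:sketch}(2) to those of $X(x)$. In both cases, $x$ ranges over a net of size $2^{O(n\Lambda)}$. Integrating over levels in $[0,\vartheta]$ and using the moderate Lipschitz constants gives, with high probability,
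\[
\Psi\ge(1-\epsilon)F-2\epsilon\Delta\qquad\text{on }\cX.
\]
Let $V=\{i:F_i(x_0)\ge\vartheta\pi_i\}$. As in Step 2 of Appendix~\ref{app:refine}, $x_0$ remains optimal when $X$ is replaced by $X_V$, and the event $i\in V$ is independent of $W_i$. Comparison with $x^*$ gives
\[
(1-\epsilon)\,\EE F(\hat x)\le F^*+O(\epsilon\Delta)+\kappa\,\EE\sum_{i\in V}F_i(x^*).
\]

Every $i\in V$ has its rate doubled. Since $F_i\le1$, this happens $O(\Lambda)$ times for each $i$. Over $T=\lceil\kappa\Lambda/\epsilon\rceil$ rounds, the average of $\EE F(\hat x)$ is therefore at most $F^*+O(\epsilon\Delta)$. By convexity, the average of the points $\hat x$ has expected gap $O(\epsilon\Delta)$.

A round increases $\sum_i\pi_i$ by at most $2F(\hat x)/\vartheta$. The expected sample size is thus always $O(T\Delta/\vartheta)=\tO(n/\epsilon^3)$, and the expected number of queries is
\[
T\cdot\tO\big(\sqrt{mn/\epsilon^3}\big)=\tO\big(\sqrt{mn}/\epsilon^{5/2}\big).
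\]
Stop a run at ten times this bound, and make $\Lambda$ runs for each $\Delta$. Select among the outputs as in Algorithm~\ref{alg:main}, with $\Gamma=2/\epsilon$. Markov's inequality and a constant rescaling of $\epsilon$ and $s_{\min}$ complete the proof.
\end{proof}

\end{document}
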